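# Note: The Second-Order Term in the Expected Sample Size of PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples a PAC learner that chooses when to stop must read in expectation, in the worst case over classes of VC dimension $d$. For fixed $\delta$ and growing $d$ the answer is
$$\frac{1-\delta}{\epsilon}\Big(d+\sqrt{d\ln d}+o(\sqrt d)\Big),$$
and we give a version that is uniform in $\delta$. The upper bound holds for every $\epsilon$ and every class over a countable domain, by a learner that need not be efficient. The lower bound holds for every stopping rule, once $\epsilon$ is small enough in terms of $d$ and $\delta$. We also give an efficient conversion of Equivalence-query algorithms to PAC algorithms with a fixed sample size. For $\epsilon<1/2$, its failure probability is optimal up to a change of one in the number of queries.

## 1 Introduction

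Angluin [Ang87] observed that an algorithm making $Q$ Equivalence queries yields a PAC algorithm. Littlestone [Lit89] brought the dominant term of the sample size down to $4Q/\epsilon$. Schuurmans and Greiner [SG95a] allowed the learner to decide when to stop, and reached $(1+\gamma)Q/\epsilon$ in expectation for any $\gamma>0$. Gavaldà [Gav08] improved this to $Q/\epsilon+O(\frac{Q^{2/3}}{\epsilon}\log\frac Q\delta)$.

These conversions are a special case of a broader question [SG95b]: how many examples does a PAC guarantee cost when sampling is sequential? For VC dimension $d$, the expected sample size is $\Omega(d/\epsilon)$ [SG95b], and $O((d+\ln\frac1\delta)/\epsilon)$ examples suffice even without a stopping rule [Han16, RZ26]. The smallest constant we know of in the literature for general classes is close to 10 [ACSZ23]. Leading constant 1 is known for the *expected error* [HLW94, LLS01], and for PAC bounds under additional structure, such as convexity or stable compression [CG08, CG23].

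Here we determine the first two terms of the optimal expected sample size, with their constants, for large $d$ and small $\epsilon$. To this precision, the best strategy does not look at the data when deciding to stop. It gives up at the start with a suitable probability, and otherwise reads a number of examples chosen in advance. The reason is that some classes hide the learner's current error, so that no sequential test can detect a lucky sample. One consequence is that the second-order term is $\sqrt{d\ln d}$ throughout the range $\delta\ge d^{-1/2}$.

We also return to Equivalence queries. There the failure probability with a fixed sample size is essentially a binomial tail, and $(Q+\sqrt{2Q\ln(1/\delta)}+\ln(1/\delta))/\epsilon$ examples always suffice.

Several ingredients come from earlier work. The upper bound uses the density theorem for one-inclusion graphs [HLW94], in a weighted form as in [Hau95]. Tree classes were used for lower bounds in [LLS01]. That stopping rules are useless in location problems is a classical theme [Kie57]. Giving up at the start, and a $\sqrt{n\ln n}$ second-order term, both appear in variable-length coding [PPV11, YKE21]. Cycling a mistake-driven algorithm through the sample was analyzed in [HK21], and binomial tails arise in convex scenario optimization [CG08].

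## 2 The Algorithms

Let $C\subseteq\{0,1\}^X$, with $X$ countable. A learner reads independent examples $(x,c(x))$, where $c\in C$ and the distribution $P$ of $x$ are unknown. It may toss coins. After a random number $T$ of examples it outputs some $h:X\to\{0,1\}$. It is $(\epsilon,\delta)$-PAC if $\Pr[error(h)>\epsilon]\le\delta$ for all $c$ and $P$, where $error(h)=P(h\ne c)$. Define
$$N(d,\epsilon,\delta)=\sup_{C}\ \inf_{\text{PAC learners}}\ \sup_{c,P}\ E[T],$$
where $C$ ranges over the classes of VC dimension at most $d$.

For $\ell>0$, let $s(\ell)$ be the solution $s>d$ of
$$s-d-d\ln(s/d)=\ell .$$
It lies between $d+\sqrt{2d\ell}$ and $d+\sqrt{2d\ell}+\ell$ (Lemma 3). Let
$$G(s)=\int_s^\infty \frac{v^{d-1}e^{-v}}{(d-1)!}\,dv$$
be the tail of the Gamma distribution.

Figure 1 shows our two algorithms. Algorithm `V` is for VC classes, and calls a rule $\mathcal B$ supplied by Theorem 1. Algorithm `E` uses an Equivalence-query algorithm as a black box.

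```
Algorithm V(ε, δ)
    ℓ := max{ ln(1/δ), (ln d)/2 };   s := s(ℓ + ln ℓ);
    with probability δ − exp(−ℓ)/ℓ, output any hypothesis and stop;
    draw T from the Poisson distribution with mean s/ε;
    read T examples, and let S be the set of distinct ones;
    output B(S), where B is the rule of Theorem 1 for ρ = d/s.

Algorithm E(n)
    read n examples;
    obtain the first hypothesis h of the query algorithm;
    while h misclassifies one of the n examples do
        return the earliest such example as the counterexample;
        let h be the next hypothesis;
    output h.
```

Figure 1: Algorithms `V` and `E`

**Theorem 1 (Correctness)** *Let $C$ have VC dimension at most $d$, and let $0<\rho<1$. There is a randomized rule $\mathcal B$, mapping finite sets of examples to hypotheses, with the following property. For all $c\in C$, all $P$ and all $t>0$, if $S$ is the set of distinct examples in a sample of Poisson$(t)$ size, then*
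$$E\big[\exp\big((1-\rho)\,t\cdot error(\mathcal B(S))\big)\big]\le\rho^{-d}.$$
*Consequently, `V`$(\epsilon,\delta)$ is $(\epsilon,\delta)$-PAC for $d\ge8$.*

The next theorem says that a learner which stops at time $T$ fails at least as often as a Gamma variable exceeds $\epsilon T$, however $T$ depends on the data.

**Theorem 2 (Stopping rules)** *For every $d\ge1$ and $\kappa>0$ there are a finite class $C$ of VC dimension $d$ and an $\epsilon_0>0$ such that the following holds. For each $\epsilon\le\epsilon_0$ there is a prior on pairs $(c,P)$ under which every learner that stops with probability 1 satisfies*
$$\Pr[error(h)>\epsilon]\ \ge\ E[G(\epsilon T)]-\kappa .$$

Together, these give the main result.

**Theorem 3 (Expected sample size)** *There is an absolute constant $K$ such that the following holds for all $d\ge K$ and $\delta\in(0,1)$. Let*
$$\ell=\max\{\ln(1/\delta),\ \tfrac12\ln d\},\qquad \Delta=K\big(1+\sqrt{d/\ell}\,\big)\ln\ell .$$

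1. *For every $\epsilon\in(0,1)$, $\ \epsilon N(d,\epsilon,\delta)\le(1-\delta)\,s(\ell)+\Delta$.*
2. *For every $\epsilon$ below a threshold depending on $d$ and $\delta$, $\ \epsilon N(d,\epsilon,\delta)\ge(1-\delta)\,s(\ell)-\Delta$.*

For $\delta\ge d^{-1/2}$ we have $s(\ell)=d+\sqrt{d\ln d}+O(\ln d)$ and $\Delta=o(\sqrt d)$. This is the formula in the abstract.

**Theorem 4 (Equivalence queries)** *Let $Q\ge2$.*

1. *Suppose that a deterministic Equivalence-query algorithm for $C$ can never be given more than $Q$ counterexamples. Then the output of `E`$(n)$ has error above $\epsilon$ with probability at most $\Pr[\mathrm{Bin}(n,\epsilon)\le Q-1]$.*
2. *For all $n$, $\epsilon<1/2$ and $\kappa>0$, there is a class with such an algorithm on which every learner reading $n$ examples has, for some $c$ and $P$, error above $\epsilon$ with probability at least $\Pr[\mathrm{Bin}(n,\epsilon)\le Q-2]-\kappa$.*

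The Chernoff bound turns part 1 into the sample size stated in the introduction. For fixed $\delta$ and fixed $\epsilon<1/2$, the central limit theorem shows that the optimal fixed sample size is
$$\big(Q+z_\delta\sqrt{(1-\epsilon)Q}+o(\sqrt Q)\big)/\epsilon,$$
where $z_\delta$ is the upper $\delta$-quantile of the standard normal distribution.

We quote one combinatorial fact. An *edge* is a pair of vectors that differ in exactly one coordinate.

**Theorem 5** [HLW94] *If $Y$ is finite and $V\subseteq\{0,1\}^Y$ has VC dimension at most $d$, then $V$ contains at most $d|V|$ edges.*

## 3 Proof of Theorem 1

Write $\mu=tP$. In a Poisson sample the points $x$ appear independently, with probabilities $q_x=1-e^{-\mu(x)}$. For a pair $\theta=(c,\mu)$, where $c\in C$ and $\mu$ is any finite measure on $X$, let
$$\Phi(\mathcal B,\theta)=E\big[\exp\big((1-\rho)\,\mu(\mathcal B(S)\ne c)\big)\big].$$
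We need one rule with $\Phi(\mathcal B,\theta)\le\rho^{-d}$ for all $\theta$. The core of the argument is the Bayesian case, which is proved at the end of the section.

**Lemma 1** *Let $\pi$ be a prior on finitely many pairs $\theta$, each with finitely supported $\mu$. Then some deterministic rule satisfies $\sum_\theta\pi(\theta)\Phi(\mathcal B,\theta)\le\rho^{-d}$.*

Fix finitely many such pairs. Only finitely many deterministic rules behave differently on their supports. By Lemma 1 and von Neumann's minimax theorem, one randomized rule satisfies the bound for all of these pairs.

A randomized rule assigns a probability measure on $\{0,1\}^X$ to each finite labelled set. The rules therefore form a compact space, under the product of the weak topologies. When $\mu$ has finite support, $\Phi(\cdot,\theta)$ is continuous on this space. By compactness, one rule $\mathcal B$ satisfies the bound for all finitely supported $\mu$.

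For a general $\mu$, let $\mu_k$ be its restriction to the first $k$ points of $X$. A set $S$ contained in those points is at least as likely under $\mu_k$ as under $\mu$. By monotone convergence,
$$\Phi(\mathcal B,(c,\mu))\le\sup_k\Phi(\mathcal B,(c,\mu_k))\le\rho^{-d}.$$

Now take $t=s/\epsilon$ and $\rho=d/s$, with $s=s(\ell+\ln\ell)$ as in `V`. Markov's inequality gives
$$\Pr[error(\mathcal B(S))>\epsilon]\le (s/d)^d e^{d-s}=e^{-\ell}/\ell .$$
For $d\ge8$ we have $\ell>1$, so $e^{-\ell}/\ell\le\delta$ and `V` is well defined. Adding the probability of giving up, `V` fails with probability at most $\delta$. ∎

**Proof of Lemma 1.** Let $Z$ be the union of the supports. In this proof $S$ ranges over all labellings of subsets of $Z$, and $x\notin S$ means that $x\in Z$ is not labelled by $S$.

We interpolate between a trivial problem and the one we want. For each $\theta$ put $b_x=\rho q_x$. Given $\tau\in[1,1/\rho]$, a labelled set $S$, and $h\in\{0,1\}^Z$ extending $S$, define
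$$f_x=\begin{cases}\tau b_x&\text{if $S$ labels $x$},\\ 1-\tau b_x&\text{if } x\notin S\text{ and }h(x)=c(x),\\ 1-b_x&\text{if }x\notin S\text{ and }h(x)\ne c(x).\end{cases}$$
Let
$$W(S)=\min_h\sum_{\theta:\ c\text{ extends }S}\pi(\theta)\prod_{x\in Z}f_x,\qquad F(\tau)=\sum_SW(S),$$
and let $h_S$ be a minimizer.

At $\tau=1$ the factors do not depend on $h$, and $F(1)=1$. At $\tau=1/\rho$, the product is the probability of $S$ under $\theta$, multiplied by one factor for each misclassified point. That factor is
$$\frac{1-\rho q_x}{1-q_x}=\rho+(1-\rho)e^{\mu(x)}\ \ge\ e^{(1-\rho)\mu(x)},$$
by convexity. So the rule $S\mapsto h_S$ has average $\Phi$ at most $F(1/\rho)$. The function $F$ is continuous and piecewise polynomial. It is therefore enough to prove $\tau F'(\tau)\le dF(\tau)$ for all but finitely many $\tau\in(1,1/\rho)$.

Fix a $\tau$ near which the minimizers can be kept constant. Write $S^{x,y}$ for $S\cup\{(x,y)\}$. For $x\notin S$, define
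$$\alpha(S,x,y)=\sum_{\theta:\ c\text{ extends }S^{x,y}}\pi(\theta)\,\tau b_x\prod_{x'\ne x}f_{x'},$$
with the factors computed from $S$ and $h_S$. Differentiating the products gives
$$\tau F'(\tau)=\sum_S|S|\,W(S)-\sum_{S}\sum_{x\notin S}\alpha(S,x,h_S(x)).\tag{1}$$

We use minimality twice. First, flipping $h_S$ at $x$ changes the sum that defines $W(S)$ by
$$\frac{\tau-1}{\tau}\Big(\alpha(S,x,h_S(x))-\alpha(S,x,1-h_S(x))\Big),$$
which must be nonnegative. Second, $h_S$ with its value at $x$ set to $y$ is a candidate in the definition of $W(S^{x,y})$, so $W(S^{x,y})\le\alpha(S,x,y)$. Therefore
$$\alpha(S,x,h_S(x))=\max_y\alpha(S,x,y)\ \ge\ \max_yW(S^{x,y}).$$
Since $\sum_S|S|W(S)=\sum_S\sum_{x\notin S}\sum_yW(S^{x,y})$, Equation (1) yields
$$\tau F'(\tau)\le\sum_S\sum_{x\notin S}\min_yW(S^{x,y}).\tag{2}$$

Group the terms of (2) by the set $Y$ of points labelled by $S^{x,y}$. The terms for $Y$ correspond to the edges of $\{0,1\}^Y$. For each $\lambda>0$, the labellings of $Y$ with $W>\lambda$ are restrictions of concepts in $C$. By Theorem 5, they contain at most $d$ times as many edges as elements. Integrating over $\lambda$ and summing over $Y$ bounds the right-hand side of (2) by $dF(\tau)$. ∎ (Lemma 1)

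## 4 Proof of Theorem 2

Put $\eta=\kappa/6$. For integers $R,m\ge2$ and real $s\ge0$, let
$$H(s)=\frac{\sum_{j=0}^{m}\binom{j+d-1}{d-1}e^{-js/(m-1)}}{\sum_{j=0}^{Rm}\binom{j+d-1}{d-1}e^{-js/(m-1)}}.$$
Choose $s_0$ with $G(s_0)\le\eta$. The following lemma is proved at the end of the section.

**Lemma 2** *There are $R$ and $m$ such that $H(s)\le1-G(s)+\eta$ for all $s\in[0,s_0]$.*

Fix these $R$ and $m$. Then choose integers $D$, $A$ and $M$, in this order, so that
$$\frac{dRm}{D}\le\eta,\qquad\frac{s_0dD}{A}\le\eta,\qquad\frac{A+dD}{M}\le\eta .$$

**The class.** A *node* is a pair $(i,v)$, where $1\le i\le d$ and $v$ is a nonempty word of length at most $D$ over $M$ letters. The domain consists of the nodes and one extra point $*$. A concept is given by $d$ words $w_1,\dots,w_d$ of length at most $D$. It labels $(i,v)$ with 1 exactly when $v$ is a prefix of $w_i$, and it labels $*$ with 0.

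Two nodes with the same $i$ are never shattered. If one is a prefix of the other, the longer cannot be the only positive one, and otherwise they cannot both be positive. One node for each $i$ gives a shattered set. So the VC dimension is $d$.

**The prior.** The lengths $|w_i|$ are independent and uniform in $\{0,\dots,D\}$, and the letters are independent and uniform. Given the concept, an example is drawn as follows:

- each positive node is produced as a *path draw* with probability $p=\epsilon/m$;
- each node, positive or not, is produced as a *filler draw* with probability $\epsilon/A$;
- otherwise the point is $*$.

Choose $\epsilon_0$ so small that, for $\epsilon\le\epsilon_0$, the point $*$ always has probability at least $1-1/m$.

Let $n=\lfloor s_0/\epsilon\rfloor$. We follow the learner for at most $n$ examples, in an *ideal* process where every filler draw is labelled 0. On unrealizable sequences we extend the learner arbitrarily. The real and ideal processes agree unless a filler draw hits a positive node. This has probability at most $n\,dD\,\epsilon/A\le\eta$.

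**The posterior.** Work in the ideal process. Condition on a history ending with the learner stopping at some time $T\le n$. The history includes the learner's coins and the type of each draw. Let $u_i$ be the longest word seen in a path draw with first coordinate $i$, or the empty word if there is none. Put
$$r_i=|w_i|-|u_i|,\qquad r=\sum_ir_i .$$
Call a positive node *hidden* if it has the form $(i,v)$ with $|v|>|u_i|$. There are $r$ hidden nodes.

Consider the concepts in which each $w_i$ extends $u_i$. Among these, the likelihood of the history varies only through the probability of $*$. That probability has the form $a-pr$, where $a$ is determined by the history. Hence, if $*$ was drawn $n_*$ times:

- $(r_1,\dots,r_d)$ has conditional weight proportional to $(a-pr)^{n_*}$ on the box $0\le r_i\le D-|u_i|$;
- given the $r_i$, the unseen letters are independent and uniform.

We have $n_*\le T$, and $a-pr\ge1-1/m$ on the box. So raising $r$ by one lowers the logarithm of the weight by at most
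$$\frac{Tp}{1-1/m}=\frac{\epsilon T}{m-1}.$$
In other words, $(a-pr)^{n_*}e^{r\epsilon T/(m-1)}$ is nondecreasing in $r$.

Call the history *regular* if $|u_i|\le D-Rm$ for every $i$. Since $|u_i|\le|w_i|$, irregular histories have total probability at most $dRm/D\le\eta$. For a regular history and $j\le Rm$, the box contains all $\binom{j+d-1}{d-1}$ nonnegative integer vectors with sum $j$. Conditioning further on $r\le Rm$ can only raise the probability of $r\le m$. The monotonicity above and Lemma 2 then give
$$\Pr[r\le m\mid\text{history}]\le H(\epsilon T)\le1-G(\epsilon T)+\eta.\tag{3}$$

**The error.** The output $h$ is determined by the history. Suppose first that it labels more than $A+dD$ nodes with 1. More than $A$ of them are negative, so $error(h)>\epsilon$.

Suppose instead that it labels at most $A+dD$ nodes with 1. Any given node is hidden with conditional probability at most $1/M$. So, except with conditional probability $(A+dD)/M\le\eta$, the hypothesis labels every hidden node with 0. In that event $error(h)\ge pr$, which exceeds $\epsilon$ when $r>m$.

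In both cases, (3) shows that a regular history leads to failure with conditional probability at least $G(\epsilon T)-2\eta$. Thus, in the ideal process,
$$\Pr[T\le n,\ error(h)>\epsilon]\ \ge\ E\big[G(\epsilon T)\,\mathbf 1_{T\le n}\big]-3\eta .$$
Passing to the real process changes each side by at most $\eta$. Finally, $G(\epsilon T)\le G(s_0)\le\eta$ when $T>n$. The total loss is $6\eta=\kappa$. ∎

**Proof of Lemma 2.** Fix $R$ and let $m\to\infty$. After division by $m^d$, the two sums become Riemann sums. Uniformly on $[0,s_0]$, the function $H(s)$ converges to
$$\int_0^1v^{d-1}e^{-sv}\,dv\Big/\int_0^Rv^{d-1}e^{-sv}\,dv .$$
This function is continuous in $s$. As $R\to\infty$ it decreases to $1-G(s)$, also at $s=0$. By Dini's theorem that convergence is uniform too. Choose $R$ first, and then $m$. ∎ (Lemma 2)

## 5 Proof of Theorem 3

We need two lemmas, whose proofs are deferred to the end of the section.

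**Lemma 3** *For every $u\ge1$:*

1. $d+\sqrt{2du}\le s(u)\le d+\sqrt{2du}+u$;
2. $0<s'(u)\le1+\sqrt{d/(2u)}$;
3. $G(s(u))\ge e^{-u}/(45u)$.

**Lemma 4** *Let $\beta\ge d$ and $\Lambda=\max\{\beta,\ (\beta-d+1)/G(\beta)\}$. Then $s+\Lambda G(s)\ge\beta$ for all $s\ge0$.*

Take $K$ large enough that $d\ge K$ implies $\ell\ge180$. Note that $e^{-\ell}\le d^{-1/2}$.

For the upper bound we use `V`, which is PAC by Theorem 1. With $s=s(\ell+\ln\ell)$, its expected sample size satisfies
$$\epsilon E[T]=(1-\delta)s+se^{-\ell}/\ell .$$
By Lemma 3, we have $s\le s(\ell)+(1+\sqrt{d/\ell})\ln\ell$ and $s\le2d+3\ell$. The second inequality gives $se^{-\ell}/\ell\le2\sqrt d/\ell+3$. This proves part 1.

For the lower bound, let $\beta=s(\ell-3\ln\ell)$ and define $\Lambda$ as in Lemma 4. Since $\ell-3\ln\ell\ge\ell/2$, Lemma 3 gives
$$\beta\ge s(\ell)-3\big(1+\sqrt{d/\ell}\big)\ln\ell .\tag{4}$$
It also gives $\beta-d+1\le4\ell\sqrt d$ and $G(\beta)\ge\ell^2e^{-\ell}/45$. Hence
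$$\frac{\beta-d+1}{G(\beta)}\le\frac{180\sqrt d\,e^{\ell}}{\ell}.$$
If $\delta\ge d^{-1/2}$, then $e^\ell=\sqrt d$, the right-hand side is at most $d$, and $\Lambda=\beta$. Otherwise $\delta e^\ell=1$. In both cases
$$\Lambda\delta\le\beta\delta+180\sqrt d/\ell.\tag{5}$$

Apply Theorem 2 with $\kappa=1/\Lambda$, and let $\epsilon\le\epsilon_0$. Under its prior, any $(\epsilon,\delta)$-PAC learner with finite expected sample size has $E[G(\epsilon T)]\le\delta+1/\Lambda$. By Lemma 4 and (5),
$$\epsilon E[T]\ \ge\ \beta-\Lambda\delta-1\ \ge\ (1-\delta)\beta-180\sqrt d/\ell-1 .$$
Some pair $(c,P)$ has expected sample size at least this average. Substituting (4) proves part 2. ∎

**Proof of Lemma 3.** Let $\psi(s)=s-d-d\ln(s/d)$, which is increasing for $s\ge d$. The lower bound in part 1 follows from $\psi(s)\le(s-d)^2/(2d)$. For the upper bound, put $a=\sqrt{2u/d}$. Since $\ln(1+a+a^2/2)\le a$, we get
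$$\psi\big(d(1+a+a^2/2)\big)\ge da^2/2=u .$$

Part 2 follows from part 1 and the identity $s'(u)=s(u)/(s(u)-d)$.

For part 3, use $d!\le e\sqrt d\,(d/e)^d$. The Gamma density at $s\ge d$ is then
$$\frac ds\cdot\frac{d^de^{-d}}{d!}\,e^{-\psi(s)}\ \ge\ \frac{\sqrt d}{es}\,e^{-\psi(s)} .$$
Changing variables by $s=s(v)$ and using part 1,
$$G(s(u))\ge\int_u^{u+1}\frac{\sqrt d\;e^{-v-1}}{s(v)-d}\,dv\ge\int_u^{u+1}\frac{e^{-v-1}}{3v}\,dv\ge\frac{e^{-u}}{6e^2u}.$$
Finally, $6e^2<45$. ∎ (Lemma 3)

**Proof of Lemma 4.** The claim is trivial for $s\ge\beta$. For $d-1\le s\le\beta$,
$$\Lambda G(s)\ge\Lambda G(\beta)\ge\beta-d+1\ge\beta-s .$$
On $[0,d-1]$ the Gamma density is increasing, so $s+\Lambda G(s)$ is concave there. It is at least $\beta$ at both endpoints of this interval, and hence throughout. ∎ (Lemma 4)

## 6 Proof of Theorem 4

**Part 1.** Fix $c$ and $P$, and expose the sample gradually. To find a counterexample to $h$, algorithm `E` *tests* whether $h(x_i)\ne c(x_i)$ for $i=1,2,\dots$ in turn. Example $i$ is *open* until a test on it finds an error. At that moment $x_i$ is revealed and becomes *closed*.

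For an open $i$, let $U_i$ be the union of the error sets of the hypotheses tested on it so far, and let $m_i=P(U_i)$. Given everything exposed, the open examples are independent, and $x_i$ is distributed as $P$ conditioned on avoiding $U_i$.

Let $a(m)=(\epsilon-m)_+/(1-m)$, with $a(1)=0$. Introduce independent Bernoulli variables $\xi_i$, with mean $a(m_i)$ for open $i$ and mean 1 for closed $i$. Define
$$J=\Pr\Big[\sum_i\xi_i\le Q-1\Big].$$
Initially $J=\Pr[\mathrm{Bin}(n,\epsilon)\le Q-1]$.

Consider a test on an open example that would raise its $m_i$ from $m$ to $m'$. It closes the example with probability $\sigma=(m'-m)/(1-m)$. The expected new mean of $\xi_i$ is
$$\sigma+(1-\sigma)a(m')=\frac{\max\{\epsilon,m'\}-m}{1-m}\ \ge\ a(m).$$
Now $J$ is affine and nonincreasing in that mean, and tests on closed examples leave it unchanged. So $J$ is a nonnegative supermartingale over the at most $n(Q+1)$ tests.

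Suppose the output has error above $\epsilon$. It was tested on every open example, so all of them have $m_i>\epsilon$. A further counterexample to it exists, so at most $Q-1$ counterexamples were given, and at most $Q-1$ examples are closed. Thus $J=1$ at the end of every failing run, and the bound follows.

**Part 2.** Let $q>Q$ be a large prime. Let $C$ consist of the graphs, in $X=\mathbb F_q^2$, of the polynomials of degree less than $Q$. A query algorithm proposes the set of counterexamples received so far, until it has $Q$ of them, and then interpolates. It receives at most $Q$ counterexamples.

Choose the polynomial uniformly at random, and fix $\epsilon'\in(\epsilon,1/2)$. With probability $\epsilon'$ an example is uniform on the graph, and otherwise it is uniform on $X$. As in Section 4, we may label all draws of the second kind with 0, changing probabilities by at most $n/q$.

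Condition on a history with at most $Q-2$ draws of the first kind. At the abscissas not occurring in those draws, the values of the polynomial are uniform and pairwise independent. Suppose the output $h$ labels a fraction $\varphi$ of $X$ with 1, and let $\gamma=(\epsilon'-\epsilon)/2$. By Chebyshev's inequality, except with probability $1/(q\gamma^2)$, it labels at most a fraction $\varphi+Q/q+\gamma$ of the graph with 1. In that event,
$$error(h)\ge\epsilon'(1-\varphi-Q/q-\gamma)+(1-\epsilon')(\varphi-1/q)\ge\epsilon'-\gamma-(Q+1)/q,$$
which exceeds $\epsilon$ for large $q$. The number of draws of the first kind is $\mathrm{Bin}(n,\epsilon')$. Take $\epsilon'$ close to $\epsilon$, and then $q$ large. ∎

## 7 Final Remarks

We have not obtained the analogue of Theorem 3 for a *fixed* sample size and constant $\delta$. As $\epsilon\to0$, truncating the Poisson draw costs only $o(1/\epsilon)$ examples. Theorems 1 and 2 therefore place the coefficient of $\sqrt d/\epsilon$ between $z_\delta$ and $\sqrt{2\ln(1/\delta)}$, and we do not know its value. The gap disappears in Theorem 3 because the optimal learner works at a failure probability that tends to 0 with $d$.

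The threshold on $\epsilon$ in Theorem 2 is extremely small, and the second-order term may be different for larger $\epsilon$. We also make no claim that the $\sqrt{d\ln d}$ term is needed for classes learnable with $d$ Equivalence queries.

Finally, the rule $\mathcal B$ comes from a minimax argument. It would be interesting to reach the bound of Theorem 3 in polynomial time, given only a procedure that finds consistent hypotheses.

## References

[ACSZ23] Ishaq Aden-Ali, Yeshwanth Cherapanamjeri, Abhishek Shetty, and Nikita Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023. arXiv:2304.09167.

[Ang87] Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1987.

[CG08] Marco C. Campi and Simone Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19(3):1211–1230, 2008.

[CG23] Marco C. Campi and Simone Garatti. Compression, generalization and learning. *Journal of Machine Learning Research*, 24, 2023.

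[Gav08] Ricard Gavaldà. Note: More efficient conversion of Equivalence-query algorithms to PAC algorithms. Manuscript, 2008.

[Han16] Steve Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15, 2016.

[Hau95] David Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2):217–232, 1995.

[HK21] Steve Hanneke and Aryeh Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *ALT*, pages 697–721, 2021.

[HLW94] David Haussler, Nick Littlestone, and Manfred K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

[Kie57] Jack Kiefer. Invariance, minimax sequential estimation, and continuous time processes. *Annals of Mathematical Statistics*, 28(3):573–601, 1957.

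[Lit89] Nick Littlestone. From on-line to batch learning. In *COLT*, pages 269–284, 1989.

[LLS01] Yi Li, Philip M. Long, and Aravind Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Transactions on Information Theory*, 47(3):1257–1261, 2001.

[PPV11] Yury Polyanskiy, H. Vincent Poor, and Sergio Verdú. Feedback in the non-asymptotic regime. *IEEE Transactions on Information Theory*, 57(8):4903–4925, 2011.

[RZ26] Divit Rawal and Nikita Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

[SG95a] Dale Schuurmans and Russell Greiner. Practical PAC learning. In *IJCAI*, pages 1169–1177, 1995.

[SG95b] Dale Schuurmans and Russell Greiner. Sequential PAC learning. In *COLT*, 1995.

[YKE21] Recep Can Yavas, Victoria Kostina, and Michelle Effros. Variable-length feedback codes with several decoding times for the Gaussian channel. In *ISIT*, 2021.
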